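# Well conditioned completions of Vandermonde matrices and of Riesz sequences of exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditioning of a square Vandermonde matrix can be read off its nodes through conditions of Carleson and Muckenhoupt. For rectangular matrices, the standard bounds rely on node separation and lose their uniformity at the critical distance. We prove that every $m\times n$ Vandermonde matrix with $m\le n$ distinct nodes in the closed unit disk and normalized rows can be completed, by adding complex nodes, to a square one of comparable conditioning. A condition number $K$ increases to at most $(2K)^C$, where $C$ is an absolute constant. This gives a two-sided estimate of the condition number in terms of the nodes, up to absolute powers and independent of $m$ and $n$. Likewise, every Riesz sequence of exponentials on an interval, with real frequencies or frequencies in the upper half plane, extends to a Riesz basis of exponentials with complex frequencies. The main step is a fixed point argument in which the zeros of a Blaschke product slide along vertical segments.

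## 1 Introduction and known results

For $m\le n$ and distinct nodes $z_1,\dots,z_m\in\mathbb C$, let

$$A:=(z_j^{k-1})_{j,k=1}^{m,n}\in\mathbb C^{m\times n},$$

and let $\hat A$ be this matrix with each row scaled to Euclidean length one. For nodes $z_j=\mathrm e^{2\pi \mathrm it_j}$ on the unit circle $\mathbb T$, the scaling does not affect the condition number. If the wrap-around separation $q$ of the $t_j$ satisfies $nq>1$, then [1, 13]

$$\operatorname{cond}A\le\sqrt{\frac{nq+1}{nq-1}}.$$

Near the threshold, separation does not decide the matter. Kunis and Rolfes [10] found $m=n-1$ nodes with $nq=1$ and $\operatorname{cond}A\ge c\log n$. The roots of unity of order $n-1$ also satisfy $nq\to1$, but give $\operatorname{cond}A=\sqrt2$.

The square case is much better understood. Its exponential rates are described by logarithmic potentials [19], and bounded conditioning is described by the finite form of Pavlov's theorem [16, 8]. For nodes with $|z_j|<1+\frac1n$, put $\lambda_j:=\frac n{n+1}z_j$ and $W(\zeta):=\prod_{j=1}^n|\zeta-\lambda_j|^2$, and define

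$$\mu(z_1,\dots,z_n):=\max_j\prod_{\ell\ne j}\left|\frac{1-\bar\lambda_\ell\lambda_j}{\lambda_j-\lambda_\ell}\right|\cdot[W]_{A_2},\qquad [W]_{A_2}:=\sup_{\text{arcs }I\subset\mathbb T}\frac1{|I|^2}\int_IW\int_I\frac1W. \tag{1}$$

For $m=n$, the condition number of $\hat A$ stays bounded exactly when $\mu$ does. The two factors in (1) express the conditions of Carleson and Muckenhoupt.

It is therefore natural to treat a rectangular matrix by adding nodes until it is square. Chen, Lin and Zhang [3] recently did this for clustered nodes with $n\ge4m$. The question is whether this strategy always works: *is every well conditioned Vandermonde matrix part of a well conditioned square one?* Its infinite counterpart asks whether every Riesz sequence of exponentials is part of a Riesz basis of exponentials. Seip [18] showed that real frequencies suffice below the critical density, and that they need not suffice at the critical density.

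For complex nodes, the Toeplitz operator criterion of Hruščëv, Nikol'skii and Pavlov [8] already supplies the Muckenhoupt half of a completion, in the form of an inner function. However, that function may have clustered or multiple zeros or, in infinite dimensions, a singular factor. One has to replace it by an interpolating Blaschke product without losing control of its argument. The closest approximation results are the following.

- Blaschke products times invertible functions are dense in $H^\infty$ (Laroco [11]).
- Finite products of interpolating Blaschke products are uniform limits of interpolating ones (Marshall and Stray [12]).
- The modulus of any inner function can be approximated by that of an interpolating Blaschke product (Hjelle and Nicolau [7]).
- Within the products of inner and invertible functions, any inner function can be joined by a path to a finite product of interpolating Blaschke products times an invertible function (Nicolau and Suárez [14]).

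We show that *interpolating* Blaschke products times invertible functions are dense in $H^\infty$, with polynomial bounds (Lemma 2.4). This answers both completion questions affirmatively, for given nodes in the closed unit disk (Theorem 2.6) and given frequencies in the closed upper half plane (Corollary 2.7). In particular, the infimum of (1) over all completions determines $\operatorname{cond}\hat A$ up to absolute powers, with no assumption on separation or oversampling.

## 2 Setup and main result

Throughout, $C$ denotes an absolute constant that may change between occurrences. Our small parameters are at most $\frac12$, so absolute factors can be absorbed into their powers.

On the unit disk $\mathbb D$, let $\rho(z,w):=|z-w|/|1-\bar wz|$. "Distance" refers to the hyperbolic metric $\operatorname{artanh}\rho$, and $D(z,R)$ is the closed disk of radius $R$ in this metric. For a Blaschke product $B$, with zeros counted by multiplicity, set

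$$\delta(B):=\inf_{B(\lambda)=0}(1-|\lambda|^2)|B'(\lambda)|,\qquad N(B):=\sup_{z\in\mathbb D}\sum_{B(\lambda)=0}\bigl(1-\rho(z,\lambda)^2\bigr).$$

The quantity under the infimum is the product of the $\rho$-distances from $\lambda$ to the other zeros. We call $B$ *interpolating* if $\delta(B)>0$. Unimodular constants count as Blaschke products with $\delta=1$.

Three elementary properties of $N$ will be used often. Moving each zero by a bounded distance changes $N(B)$ by a bounded factor. A disk $D(z,3)$ contains at most $CN(B)$ zeros. Finally, since $-\log\rho\le C(1-\rho^2)$ for $\rho\ge\tanh1$,

$$|B(z)|\ge \mathrm e^{-CN(B)}\quad\text{if $z$ has distance at least $1$ from all zeros of $B$.}\tag{2}$$

For an inner function $\Theta$, let $K_\Theta:=H^2\ominus\Theta H^2$, with orthogonal projection $P_\Theta$. Let $P_+$ be the Riesz projection and $T_\varphi:=P_+\varphi|_{H^2}$ the Toeplitz operator. The normalized reproducing kernels of $H^2$ and $K_\Theta$ are

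$$k_\lambda(z):=\frac{\sqrt{1-|\lambda|^2}}{1-\bar\lambda z},\qquad e_\lambda:=\frac{P_\Theta k_\lambda}{\|P_\Theta k_\lambda\|},\qquad\text{where }\ \|P_\Theta k_\lambda\|^2=1-|\Theta(\lambda)|^2.$$

The condition number of a family of unit vectors $(e_j)$ is the ratio $\sigma_+/\sigma_-$ of the best constants in $\sigma_-\|c\|_2\le\|\sum c_je_j\|\le\sigma_+\|c\|_2$. Note that $\sigma_-\le1\le\sigma_+$. The family is a *Riesz sequence* if this ratio is finite, and a *Riesz basis* if it is also complete. We use the following classical facts, see [5, 15, 17].

**(a)** (Carleson, Shapiro–Shields) If $\delta(B)>0$, then $N(B)\le C\log(2/\delta(B))$. The kernels $k_\lambda$ at the zeros of $B$ form a Riesz basis of $K_B$ with condition number at most $(2/\delta(B))^C$.

**(b)** (Carleson embedding) For a positive measure $\nu$ on $\mathbb D$ and $F\in H^1$,

$$\int|F|\,\mathrm d\nu\le C\|F\|_1\sup_{z\in\mathbb D}\int\frac{1-|z|^2}{|1-\bar z\zeta|^2}\,\mathrm d\nu(\zeta).$$

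**(c)** (Nehari, Sarason) For inner functions $\Theta$ and $B$ with $B$ nonconstant,

$$\inf_{F\in K_B,\,\|F\|=1}\|P_\Theta F\|^2=1-\operatorname{dist}_\infty(\Theta,BH^\infty)^2=\inf_{F\in H^2,\,\|F\|=1}\|T_{\Theta\bar B}F\|^2,$$

and the distance is attained.

The first two lemmata are proved in the upper half plane $\mathbb H$. For a half-open dyadic interval $I\subset\mathbb R$ and a function $f$ on $\mathbb H$, put

$$R_I:=\{x+\mathrm iy:\ x\in\bar I,\ |I|/2\le y\le|I|\},\qquad M_f(I):=\max_{R_I}|f|,$$

and let $3I$ be the union of $I$ and its two dyadic neighbours of equal length. Fix $p:=440$. The first lemma is a standard form of Hall's lemma [5, Ch. VIII]. We include its proof because we need the explicit power.

**Lemma 2.1** *Let $f\in H^\infty(\mathbb H)$, $\|f\|_\infty\le1$, $0<\beta<1$ and $M_f(I)\ge\beta$. Then the set of $x\in I$ with $|f(x+\mathrm iy)|<\beta^p$ for some $0<y\le|I|$ has measure at most $|I|/4$.*

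*Proof.* Any compact subset of this set is covered by the projections of finitely many closed horizontal segments in $\bar I\times(0,|I|]$ on which $|f|<\beta^p$. Shorten them so that their projections overlap only at endpoints. Let $\Sigma$ be their union and $L$ its length, and set

$$V(z):=\int_\Sigma G(z,\xi+\mathrm i\eta)\frac{\mathrm d\xi}{\eta},\qquad G(z,\zeta):=\log\left|\frac{z-\bar\zeta}{z-\zeta}\right|=\frac12\log\left(1+\frac{4\operatorname{Im}z\operatorname{Im}\zeta}{|z-\zeta|^2}\right).$$

Write $z=x+\mathrm iy$ and $\sigma=(\xi-x)/y$. Then $yG/\eta\le2/(\sigma^2+\frac14)$ for $\eta\le y/2$, and $yG/\eta\le\log(1+2/\sigma^2)$ otherwise. Hence $V\le4\pi+2\sqrt2\pi<22$.

The function $V$ is continuous, is harmonic off $\Sigma$, and tends to zero at $\mathbb R\cup\{\infty\}$. The minimum principle gives $-\log|f|\ge p\log(1/\beta)V/22$. For $z\in R_I$ and $\zeta\in\Sigma$ we have $G(z,\zeta)\ge2y\eta/|z-\bar\zeta|^2\ge\eta/(5|I|)$, so $V(z)\ge L/(5|I|)$. Choosing $z\in R_I$ with $|f(z)|\ge\beta$ yields $L\le110|I|/p=|I|/4$. □

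The next lemma is the main step. Its counting argument uses the generations of Carleson's corona construction [5, Ch. VIII]. The device of solving a problem by moving the zeros of a Blaschke product goes back at least to Earl [4].

**Lemma 2.2** *Let $g\in H^\infty(\mathbb D)$, $\|g\|_\infty\le\frac12$, and $0<\varepsilon\le\frac12$. There is $f\in H^\infty(\mathbb D)$ with $\|f-g\|_\infty\le\varepsilon$ and*

$$\max_{D(z,2)}|f|\ge\varepsilon^C\qquad\text{for all }z\in\mathbb D.$$

*Proof.* The statement is conformally invariant. The rectangles $R_I$ cover $\mathbb H$ and have hyperbolic diameter less than $2$. It therefore suffices to obtain $M_f(I)\ge\varepsilon^C$ for all dyadic $I$. By Montel's theorem, it is enough to do so for an arbitrary finite family $\mathcal F$ of dyadic intervals. We look for $f$ of the form

$$f=g+\varepsilon b,\qquad b(z)=\prod_{J\in\mathcal F}\frac{z-w_J}{z-\bar w_J},\qquad w_J=x_J+\mathrm iy_J,\quad x_J\in J,\quad 0\le y_J\le|J|.$$

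A factor with $y_J=0$ equals one, and always $\|f\|_\infty\le1$. The abscissae will satisfy

$$|x_I-x_J|\ge2^{-10}\min\{|I|,|J|\}\qquad(I\ne J).\tag{3}$$

This implies that, for every dyadic interval $H$,

$$\#\{J\in\mathcal F:\ |J|\ge|H|,\ x_J\in3H\}\le40.\tag{4}$$

Indeed, each length $2^k|H|$ with $0\le k\le12$ contributes at most three intervals. By (3), all larger lengths together contribute at most one.

*Step 1: a lower bound for $b$.* For dyadic $H$, let

$$S(H):=\frac1{|H|}\sum_{J:\ x_J\in H,\ y_J\le|H|}y_J.$$

We claim that there is an absolute constant $c_0\in(0,1)$ such that, under (3),

$$S(H')\le140\text{ for all dyadic }H'\text{ with }|H'|=|H|\quad\Longrightarrow\quad M_b(H)\ge c_0.\tag{5}$$

By (4), at most 40 zeros have $x_J\in3H$ and $y_J>|H|/2$. Choose $x\in H$ with $|x-x_J|\ge|H|/100$ for all of these, and put $z=x+\mathrm i|H|$. Then $|z-w_J|\ge|H|/100$ for every $J$, hence $|z-\bar w_J|\le201|z-w_J|$, and

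$$-\log|b(z)|\le\sum_J\frac{2|H|y_J}{|z-w_J|^2}\le C\sum_J\frac{|H|y_J}{|z-\bar w_J|^2}.$$

Group the zeros with $y_J\le|H|$ by the dyadic interval of length $|H|$ containing $x_J$. By hypothesis they contribute at most $C\sum_{j\in\mathbb Z}(1+j^2)^{-1}$. For $k\ge1$, at most 40 zeros with $2^{k-1}|H|<y_J\le2^k|H|$ lie above each dyadic interval of length $2^k|H|$. These contribute at most $C2^{-k}$ in total. Summation over $k$ proves (5).

*Step 2: the abscissae.* Put $\beta:=c_0\varepsilon/2$ and $\gamma:=\beta^p$. We choose $x_J\in J$ so that (3) holds and, for all dyadic $H$,

$$x_J\in H\subset J,\quad M_g(H)\ge\beta\quad\Longrightarrow\quad|g(x_J+\mathrm iy)|\ge\gamma\ \text{ for }0<y\le|H|.\tag{6}$$

Treat the intervals in order of decreasing length. Lemma 2.1, applied to the disjoint maximal $H\subset J$ with $M_g(H)\ge\beta$, shows that (6) excludes a set of measure at most $|J|/4$. By (4), applied to the points already chosen, (3) excludes a set of measure at most $80\cdot2^{-10}|J|$. So a choice is possible.

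*Step 3: the heights.* With the abscissae fixed, each $M_f(J)$ depends continuously on $y=(y_J)\in\prod_J[0,|J|]$, also where some coordinates vanish. By Brouwer's fixed point theorem, we can choose $y$ such that

$$y_J=|J|\cdot\min\bigl\{1,\max\{0,\ 2-2\gamma^{-p}M_f(J)\}\bigr\}\qquad\text{for all }J\in\mathcal F.\tag{7}$$

Call a dyadic interval $H$ *high* if $M_f(H)\ge\gamma$, and *low* if $M_f(H)<\gamma^p$. No interval is both. By (7), every $J$ with $y_J>0$ is low.

Let $\mathcal H$ consist of all intervals that are maximal among the high subintervals of some low interval. Suppose that $H'\subsetneq H$ both belong to $\mathcal H$. By maximality, the low interval belonging to $H'$ cannot contain $H$, so it lies inside $H$. By Lemma 2.1, the low subintervals of $H$ cover at most a quarter of $H$. Summing over generations, we obtain for every dyadic $I$

$$\sum_{H\in\mathcal H,\ H\subset I}|H|\le\tfrac43|I|.\tag{8}$$

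*Step 4: every zero lies above a high interval.* For $y_J>0$, let $H_J\subset J$ be the dyadic interval with $x_J\in H_J$ and $|H_J|/2<y_J\le|H_J|$. We prove by induction over dyadic lengths $\ell$ that

$$S(H)\le100\ \text{ whenever }|H|\le\ell,\qquad H_J\text{ is high whenever }|H_J|\le\ell.\tag{9}$$

This is trivial if $\ell$ is smaller than all positive $y_J$. Assume it for $\ell/2$. For $|H|=\ell$, at most 40 zeros above $H$ have height in $(\ell/2,\ell]$, so $S(H)\le140$. By (5), $M_b(H)\ge c_0$ whenever $|H|\le\ell$.

Now let $|H_J|\le\ell$. If $M_g(H_J)\ge\beta$, then (6) gives $|f(w_J)|=|g(w_J)|\ge\gamma$. Otherwise $M_f(H_J)\ge\varepsilon c_0-\beta=\beta\ge\gamma$. In both cases $H_J$ is high.

Let $H_J^*$ be the maximal high interval with $H_J\subset H_J^*\subset J$. Since $J$ is low, $H_J^*\in\mathcal H$. Moreover $y_J\le|H_J^*|$, and by (4) each member of $\mathcal H$ equals $H_J^*$ for at most 40 intervals $J$.

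Consider $S(H)$ for $|H|=\ell$. The terms with $J\subset H$ contribute at most $40\cdot\frac43$ by (8). The terms with $|J|>\ell$ contribute at most 40 by (4). Thus $S(H)\le100$, which completes the induction.

Finally, $y_J=|J|$ would make $J=H_J$ both high and low. Hence $y_J<|J|$, and (7) gives $M_f(J)>\gamma^p/2\ge\varepsilon^C$ for all $J\in\mathcal F$. □

The zeros of $f$ may still be multiple, or close to prescribed nodes. We separate them by local Frostman shifts. The following is a quantitative relative of the theorem in [12].

**Lemma 2.3** *Let $0<t\le\frac14$, and let $B,b$ be Blaschke products with $\delta(B)\ge t$ and $N(b)\le\log(1/t)$. Suppose that the zeros of $b$ lie in disks $D(a_j,1)$ whose centres have mutual distance at least $10$. Then there are a Blaschke product $\tilde b$ and an invertible $v\in H^\infty$ with*

$$\delta(B\tilde b)\ge t^C\qquad\text{and}\qquad\|b-\tilde bv\|_\infty\le t.$$

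*Proof.* We may assume that each disk contains a zero of $b$. Let $b_j$ be the finite Blaschke product formed with the zeros in $D(a_j,1)$. By (a), $N(B)\le C\log(1/t)$. Hence (2) gives an absolute constant $C_1$ with the following property.

(∗) Take any subproduct of $B$ or of $b$, and move each zero by a distance at most 3. The resulting product has modulus at least $t^{C_1}$ at all points of distance at least 1 from its zeros.

Put $\eta:=t^{C_2}$ and $\tau:=\eta^2$, with a large absolute constant $C_2>C_1$. Choose $\eta_j\in\mathbb C$ with $|\eta_j|<\eta$ outside the sets

$$b_j\bigl(\{z\in D(a_j,2):(1-|z|^2)|b_j'(z)|<\tau\}\bigr)\qquad\text{and}\qquad\bigcup_{\lambda\in D(a_j,3),\ B(\lambda)=0}\{\omega:|\omega-b_j(\lambda)|<2\tau\}.$$

The first has area at most $C\tau^2$, as one sees by integrating $|b_j'|^2$. The second has area at most $C\tau^2\log(1/t)$. For large $C_2$ their total area is less than $\pi\eta^2$, so the choice is possible. Define

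$$\tilde b_j:=\frac{b_j-\eta_j}{1-\bar\eta_jb_j}.$$

This Blaschke product has the same degree as $b_j$, and by (∗) its zeros lie in $D(a_j,2)$. Let $\tilde b$ be the Blaschke product with the zeros of all $\tilde b_j$. Property (∗) applies to $\tilde b$ and its subproducts.

*Separation.* A zero $\lambda$ of $B$ lies in at most one $D(a_j,3)$, and in that case $|\tilde b_j(\lambda)|\ge\tau$. Therefore

$$(1-|\lambda|^2)|(B\tilde b)'(\lambda)|\ge t\,\tau\,t^{C_1}.$$

At a zero $w$ of $\tilde b_j$, the choice of $\eta_j$ and (∗) give $(1-|w|^2)|\tilde b'(w)|\ge\tau t^{C_1}$. It remains to bound $|B(w)|$ from below.

The zeros of $B$ outside $D(w,1)$ contribute a factor at least $t^{C_1}$. There are at most $C\log(1/t)$ others. If there are any, let $\lambda$ be one nearest to $w$. The Schwarz lemma gives $\rho(w,\lambda)\ge|\tilde b_j(\lambda)|\ge\tau$, and each further zero $\lambda'$ satisfies $\rho(w,\lambda')\ge\rho(\lambda,\lambda')/2$. Thus

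$$|B(w)|\ge t^{C_1}\,\tau\,2^{-C\log(1/t)}\,\delta(B).$$

Once $C_2$ is fixed, these estimates give $\delta(B\tilde b)\ge t^C$.

*Approximation.* Suppose first that there are finitely many disks, and normalize $b=\prod b_j$ and $\tilde b=\prod\tilde b_j$. Let $\Gamma_j:=\partial D(a_j,3)$. By $H^1$ duality and Cauchy's theorem,

$$\operatorname{dist}_\infty(\tilde b,bH^\infty)=\sup_{\|F\|_{H^1}\le1}\left|\sum_j\frac1{2\pi\mathrm i}\int_{\Gamma_j}\frac{(\tilde b_j-b_j)\prod_{l\ne j}\tilde b_l}{b}\,F\,\mathrm dz\right|.$$

Here we subtracted from $F\tilde b/b$ a function that is holomorphic inside $\Gamma_j$. On $\Gamma_j$ we have $|\tilde b_j-b_j|\le4\eta$ and $|b|\ge t^{C_1}$. For arc length on $\bigcup_j\Gamma_j$, the supremum in (b) is at most

$$C\sup_z\sum_j\bigl(1-\rho(z,a_j)^2\bigr)\le CN(b).$$

So the distance is at most $C\eta t^{-C_1}\log(1/t)$, with $C$ independent of $C_2$. This is at most $t$ for large $C_2$. The same argument applies with $b$ and $\tilde b$ interchanged. We obtain $v,v'\in H^\infty$ of norm at most $1+t$ with

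$$\|b-\tilde bv\|_\infty\le t,\qquad\|\tilde b-bv'\|_\infty\le t.$$

For infinitely many disks, apply this to the partial products and use Montel's theorem. In either case $\|1-vv'\|_\infty\le t+t(1+t)<1$, so $v$ is invertible. □

**Lemma 2.4** *Let $0<t\le\frac12$, let $B$ be a Blaschke product with $\delta(B)\ge t$, and let $h\in H^\infty$ with $\|h\|_\infty\le2$. There are a Blaschke product $b$ and an invertible $u\in H^\infty$ such that*

$$\|h-bu\|_\infty\le t\qquad\text{and}\qquad\delta(Bb)\ge t^C.$$

*Proof.* Apply Lemma 2.2 with $g=h/4$ and $\varepsilon=t/8$, and multiply by 4. This gives $f$ with $\|f-h\|_\infty\le t/2$ and $\|f\|_\infty\le3$, such that every disk $D(z,2)$ contains a point where $|f|\ge t^C$.

As $z$ tends radially to the boundary, these points converge nontangentially. Hence $|f|\ge t^C$ almost everywhere on $\mathbb T$, and the outer factor $u_0$ of $f$ is invertible. A nonconstant singular inner function has infimum zero in modulus. By Harnack's inequality it is then arbitrarily small on suitable disks $D(z,2)$, so $f$ has no such factor. Thus $f=b_0u_0$ with a Blaschke product $b_0$.

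Every $D(z,2)$ contains a point $z'$ with

$$\sum_{b_0(w)=0}\bigl(1-\rho(z',w)^2\bigr)\le-2\log|b_0(z')|\le C\log(1/t).$$

Consequently $N(b_0)\le C\log(1/t)$.

Take a maximal 1-separated subset of $\mathbb D$. It can be split into an absolute number $\kappa$ of 10-separated subsets. Assigning each zero of $b_0$ to a point within distance 1, we factor $b_0=b^{(1)}\cdots b^{(\kappa)}$ so that each factor satisfies the geometric hypothesis of Lemma 2.3.

Choose $t_1=t^C\le\min\{t,\frac14\}$ so small that $N(b_0)\le\log(1/t_1)$ and $3((1+t_1)^\kappa-1)\le t/2$. For $i=1,\dots,\kappa$, apply Lemma 2.3 to $B\tilde b^{(1)}\cdots\tilde b^{(i-1)}$ and $b^{(i)}$ with parameter $t_i$. Here $t_{i+1}:=t_i^C\le t_i$ is the lower bound delivered by the preceding application. This yields Blaschke products $\tilde b^{(i)}$ and invertible functions $v_i$.

Put $b:=\prod_i\tilde b^{(i)}$ and $u:=u_0\prod_iv_i$. Since $\kappa$ is absolute, $\delta(Bb)\ge t^C$. Moreover $\|f-bu\|_\infty\le3((1+t_1)^\kappa-1)\le t/2$. □

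Both completion results are instances of the following theorem.

**Theorem 2.5** *Let $\Theta$ be a nonconstant inner function, $K\ge2$, and $\Lambda\subset\mathbb D$ a possibly empty set. Suppose that $|\Theta|\le1-1/K$ on $\Lambda$ and that $(e_\lambda)_{\lambda\in\Lambda}$ has condition number at most $K$. Then there is a Blaschke product $B_*$, with zero set $\Lambda_*\supset\Lambda$, such that $(e_\lambda)_{\lambda\in\Lambda_*}$ is a Riesz basis of $K_\Theta$ with condition number at most $K^C$. Moreover, $T_{\bar\Theta B_*}$ is invertible and*

$$\delta(B_*)\ge K^{-C},\qquad\|T_{\bar\Theta B_*}^{-1}\|\le K^C.\tag{10}$$

*Proof.* For $\lambda\in\Lambda$ we have $\|P_\Theta k_\lambda\|\ge K^{-1/2}$. The biorthogonal function $F_\lambda\in K_\Theta$ has norm at most $K$, vanishes on $\Lambda\setminus\{\lambda\}$, and satisfies $\langle F_\lambda,k_\lambda\rangle=\|P_\Theta k_\lambda\|$. So $\Lambda$ is the zero set of a Blaschke product $B$ with simple zeros. Dividing $F_\lambda$ by the Blaschke product of $\Lambda\setminus\{\lambda\}$ shows $\delta(B)\ge K^{-3/2}$.

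We also have $\|P_\Theta\sum c_\lambda k_\lambda\|\ge K^{-3/2}\|c\|_2$. By (a), $P_\Theta$ is therefore bounded below on $K_B$ by some $s=K^{-C}$. By (c), there is $h\in H^\infty$ with

$$\|\Theta-Bh\|_\infty\le1-s^2/2.$$

In particular $\|h\|_\infty\le2$. For empty $\Lambda$, take $B=1$ and $h=\Theta$.

Apply Lemma 2.4 with $t=\min\{s^2/4,K^{-3/2}\}$ and set $B_*:=Bb$. Then $\delta(B_*)\ge K^{-C}$ and

$$\|1-\bar\Theta B_*u\|_\infty\le1-s^2/4,\tag{11}$$

where $u$ is invertible and $\|u\|_\infty\le2$. By the Neumann series, $T_{\bar\Theta B_*}T_u=T_{\bar\Theta B_*u}$ has an inverse of norm at most $4/s^2$. Since $T_u$ is invertible, (10) follows.

If $F\in K_\Theta$ vanishes on $\Lambda_*$, then $F=B_*F_1$ with $F_1\in H^2$, and $T_{\bar\Theta B_*}F_1=P_+(\bar\Theta F)=0$. Thus $F=0$, so $(e_\lambda)_{\lambda\in\Lambda_*}$ is complete.

By (11) and (c), $P_\Theta$ is bounded below on $K_{B_*}$ by $s/2$. In particular, $s/2\le\|P_\Theta k_\lambda\|\le1$ on $\Lambda_*$. Together with (a), this gives

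$$\operatorname{cond}(e_\lambda)_{\lambda\in\Lambda_*}\le(s/2)^{-2}\bigl(2/\delta(B_*)\bigr)^C\le K^C.\tag{12}$$

□

**Theorem 2.6** *There is an absolute constant $C$ with the following property. Let $m\le n$, let $z_1,\dots,z_m$ be distinct nodes in the closed unit disk, and let $\hat A\in\mathbb C^{m\times n}$ be their row-normalized Vandermonde matrix.*

*(i) There are nodes $z_{m+1},\dots,z_n\in\mathbb C$ of modulus less than $1+\frac1n$ such that the row-normalized square Vandermonde matrix $\hat A_*$ of $z_1,\dots,z_n$ satisfies*

$$\operatorname{cond}\hat A\le\operatorname{cond}\hat A_*\le(2\operatorname{cond}\hat A)^C.$$

*(ii) Let $\mu_*$ be the infimum of $\mu(z_1,\dots,z_n)$ from (1) over all $z_{m+1},\dots,z_n$ of modulus less than $1+\frac1n$. Then*

$$\tfrac12\,\mu_*^{1/C}\le\operatorname{cond}\hat A\le(2\mu_*)^C.$$

*Proof.* Let $\Theta(z)=z^n$, so that $K_\Theta$ is the space of polynomials of degree less than $n$. The coefficient vector of $e_\lambda$ is the complex conjugate of the normalized Vandermonde row at $\lambda$.

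Put $r=n/(n+1)$ and $\lambda_j=rz_j$. Passing from the $z_j$ to the $\lambda_j$ multiplies the normalized matrix on each side by a diagonal matrix of condition number at most $\mathrm e$. Also $|\Theta(\lambda_j)|\le r^n\le\frac12$ for $j\le m$. Hence Theorem 2.5 applies with $K=\mathrm e^2\operatorname{cond}\hat A$. The resulting basis has exactly $n$ elements, and dividing its nodes by $r$ proves the upper bound in (i). The lower bound holds because deleting rows cannot increase the condition number.

For (ii), consider any completion by distinct nodes. Put

$$Q(z):=\prod_{j=1}^n(1-\bar\lambda_jz),\qquad B(z):=\frac1{Q(z)}\prod_{j=1}^n(z-\lambda_j).$$

On $\mathbb T$ we have $W=|Q|^2$ and $\bar\Theta B=\bar Q/Q$. Moreover $\mu=[W]_{A_2}/\delta(B)$. The operator $T:=T_{\bar\Theta B}=T_{\bar Q}T_{1/Q}$ has the inverse $F\mapsto QP_+(F/\bar Q)$. This expression vanishes for $F\perp H^2$, so

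$$\|T^{-1}\|=\|P_+\|_{L^2(W)\to L^2(W)}.$$

The Hunt–Muckenhoupt–Wheeden theorem [9], with polynomial dependence of the constants [2], now gives

$$[W]_{A_2}\le C\|T^{-1}\|^2\qquad\text{and}\qquad\|T^{-1}\|\le(2[W]_{A_2})^C.$$

For the completion from (i), the first inequality and (10) yield $\mu\le(2\operatorname{cond}\hat A)^C$. For an arbitrary completion, (c) shows that $P_\Theta$ is bounded below on $K_B$ by $1/\|T^{-1}\|$. As in (12), we obtain

$$\operatorname{cond}\hat A\le\mathrm e^2\|T^{-1}\|^2\bigl(2/\delta(B)\bigr)^C\le(2\mu)^C.$$

□

**Corollary 2.7** *Let $\Omega\subset\{\omega\in\mathbb C:\operatorname{Im}\omega\ge0\}$. Suppose that the normalized exponentials $\mathrm e^{\mathrm i\omega x}$, $\omega\in\Omega$, form a Riesz sequence in $L^2(0,1)$ with condition number $K$. Then one can add frequencies with imaginary part greater than $-1$ so that the normalized exponentials form a Riesz basis of $L^2(0,1)$ with condition number at most $(2K)^C$.*

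*Proof.* Multiplication by $\mathrm e^{-x}$ shifts all frequencies by $\mathrm i$. It preserves completeness and, after normalization, changes condition numbers by a factor at most $\mathrm e^2$.

The Fourier–Laplace transform identifies $L^2(0,1)$ with $K_\Theta\subset H^2(\mathbb H)$ for $\Theta(z)=\mathrm e^{\mathrm iz}$. The exponential with frequency $\omega+\mathrm i$ corresponds to the reproducing kernel at $-\bar\omega+\mathrm i$, where $|\Theta|\le1/\mathrm e$. Transfer to the disk by the Cayley transform, apply Theorem 2.5, and undo the shift. □

Thus the Riesz sequences of exponentials with real frequencies are exactly the real-frequency subfamilies of the bases described by Pavlov's theorem.

**Remark 2.8** The added nodes cannot in general be kept on $\mathbb T$. Take the roots of unity of order $n-1\ge2$, for which $\operatorname{cond}A=\sqrt2$. After adding any node on $\mathbb T$, the polynomial $z^{n-1}-1$ shows that $\operatorname{cond}\hat A_*\ge\sqrt{n/2}$.

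Arbitrary finite Blaschke products already occur among nodes near the critical separation. Let $\phi$ be one of degree $k\ge1$, let $n\ge k+2$ and $n\ge2\max_{\mathbb T}|\phi'|$, and take as nodes the $n-k$ solutions of $z^n=\phi(z)$ on $\mathbb T$. The argument of $z^n/\phi$ increases at the rate $n-|\phi'|$, so $1<nq\le n/(n-k)$. Moreover,

$$AA^*=\operatorname{diag}\bigl(n-|\phi'(z_j)|\bigr)+\left(\frac{1-\phi(z_j)\overline{\phi(z_\ell)}}{1-z_j\bar z_\ell}\right)_{j,\ell},$$

where the last matrix, with diagonal entries $|\phi'(z_j)|$, is a positive semidefinite Pick matrix. Together with the large sieve bound $\|A\|^2\le n+1/q$ from [1], this gives $\operatorname{cond}A\le2$ although $nq\to1$. By contrast, for the nodes of [10], Theorem 2.6 shows that $\mu_*$ grows at least like a power of $\log n$.

For empty $\Lambda$, Theorem 2.5 says that every space $K_\Theta$ has a Riesz basis of reproducing kernels whose condition number is bounded by an absolute constant. The existence of such bases is a question raised by Nikol'skii [15], and we know of no earlier proof. Because of its invertible factor, Lemma 2.4 does not settle whether interpolating Blaschke products are uniformly dense among inner functions, cf. [6]. We have not optimized the exponent $C$, and the fixed point argument does not provide an efficient algorithm for finding the completion.
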